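\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Global optimality of saturated Bayesian designs\\ for error-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konstantinou and Dette described the Bayesian $D$-optimal designs for three nonlinear models with covariate errors, but only within the class of saturated designs. We give conditions under which the best saturated design is the unique optimum among all designs. For maximum likelihood estimation in the Michaelis--Menten and Emax models it suffices that the ranges of the two relevant parameters, measured as ratios, have product at most $3$. This holds for every error level and every design interval $[0,b]$, and for the Emax model the constant $3$ is best possible. A second condition admits wider uniform priors and log-normal priors. For least squares estimation, where the criterion is not concave, we prove results of the same kind with smaller constants. In the exponential model, concentrated priors also lead to saturated optimal designs, but no universal constant exists.
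\end{abstract}

\section{Introduction}

The information in a nonlinear experiment depends on the parameters it is meant to estimate. Bayesian $D$-optimality deals with this by averaging the log-determinant of the information matrix over a prior. The resulting problem can rarely be solved explicitly, so it is common to optimise only over saturated designs, which have as many support points as there are parameters.

This restriction may exclude the optimum. Braess and Dette (2007) showed that the number of support points can grow without bound as the prior spreads out. In the other direction, Chaloner (1993), Mukhopadhyay and Haines (1995) and Dette and Neugebauer (1996, 1997) studied when minimal support suffices in one-parameter models and in exponential models without covariate errors. More recent work on saturated Bayesian designs includes Schorning and Konstantinou (2017) for dose-response curves and Idais (2026) for generalised linear models. Optimality among all designs is usually checked numerically, one prior at a time.

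We consider models whose covariate is observed with a classical measurement error. Local optimality in this setting was treated by Konstantinou and Dette (2015). The work closest to ours is Konstantinou and Dette (2016), cited below as KD. Their Theorems 4.1--4.4 describe the best saturated Bayesian designs for the Michaelis--Menten, Emax and exponential models. These theorems do not say whether a design with more points does better. For least squares estimation KD have only a necessary condition for optimality, and we know of no earlier proof of optimality among all designs in these models, even for a one-point prior.

Here we remove the restriction to saturated designs. For the two rational models our conditions involve the prior alone, so they can be checked before any design is computed. The condition on the support is sharp for maximum likelihood estimation in the Emax model. In the other three rational cases we obtain lower and upper bounds for the best constant, which do not match.

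Section 2 fixes the setting. Section 3 contains a sufficient condition for optimality under both estimation methods, and an inequality used to verify it. The main results are stated in Section 4 and applied to an enzyme kinetics experiment in Section 5. All proofs are in the Appendix.

\section{Approximate designs and information matrices}

The observations are
\[
Y_{ij}=m(x_i,\theta)+\eta_{ij},\qquad X_{ij}=x_i+\varepsilon_{ij},
\]
where $\theta\in\mathbb R^{p+1}$, $x_i\in\mathcal X$, and the error vectors $(\eta_{ij},\varepsilon_{ij})$ are independent and centred normal with positive definite covariance matrix $\Sigma$. A design $\xi$ is a finitely supported probability measure on $\mathcal X$. Put
\[
f(x,\theta)=\frac{\partial m}{\partial\theta},\qquad
\sigma_k(x,\theta)=\Big(1,\frac{\partial m}{\partial x^T}\Big)\Sigma^k\Big(1,\frac{\partial m}{\partial x^T}\Big)^T,\quad k=0,1.
\]
We take the information matrices for maximum likelihood (ML) and least squares (LS) estimation from Section 2 of KD:
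\[
M_{ML}=\int\frac{ff^T}{\sigma_1}\,d\xi,\qquad
M_{LS}=D_0D_1^{-1}D_0,\qquad
D_k=\int\frac{\sigma_1^k}{\sigma_0}ff^T\,d\xi .
\]
Writing $\E$ for expectation under a prior $\pi$ on $\theta$, the criterion is
\[
\Phi(\xi)=\E\log\det M(\xi,\theta),
\]
where $M$ is $M_{ML}$ or $M_{LS}$. The log-determinant is $-\infty$ if $D_0$ is singular. A design is \emph{globally optimal} if it maximises $\Phi$ over all designs. A \emph{best saturated design} maximises $\Phi$ over designs with $p+1$ support points.

\section{A sufficient condition for Bayesian $D$-optimality}

Let $\tau=\sigma_1$ for ML estimation and $\tau=\sigma_0\sigma_1$ for LS estimation. For a design with points $x_0,\dots,x_p$ and weights $w_0,\dots,w_p$,
\begin{equation}\label{det}
\det M(\xi,\theta)=\det\big(f(x_0,\theta),\dots,f(x_p,\theta)\big)^2\prod_{i=0}^p\frac{w_i}{\tau(x_i,\theta)} .
\end{equation}
Hence equal weights are best (KD, Lemma 3.1). If $\Phi(\xi)$ is finite, define $\ell_i$ by $f(x,\theta)=\sum_i\ell_i(x,\theta)f(x_i,\theta)$, and set
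\begin{equation}\label{d}
d(x)=\E\sum_{i=0}^p\ell_i(x,\theta)^2\,\frac{\tau(x_i,\theta)}{\tau(x,\theta)} .
\end{equation}

\begin{theorem}\label{suff}
Let $\xi^*$ be an equally weighted saturated design with $\Phi(\xi^*)$ finite. For either estimation method, $\xi^*$ is globally optimal if $d\le1$ on $\mathcal X$. It is the only globally optimal design if $d<1$ outside its support.
\end{theorem}

For ML estimation, $d\le1$ is the condition of the equivalence theorem (KD, Theorem 3.1), and so it is also necessary. For LS estimation the result rests on the classical Gauss--Markov inequality. This bounds $\Phi$ by a concave criterion, with equality at every saturated design.

To verify the condition we shall compare the means of one function under two reweightings of the prior.

\begin{lemma}\label{pair}
Let $P$ be a probability measure, $g$ a bounded function, $r$ a positive integrable function, and $dP'=r\,dP/\int r\,dP$. Suppose that
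\[
|g(\theta)-g(\theta')|\,\tanh\Big(\frac14\Big|\log\frac{r(\theta)}{r(\theta')}\Big|\Big)\le1
\]
for all $\theta,\theta'$ in the support of $P$. Then $|\int g\,dP-\int g\,dP'|\le1$.
\end{lemma}

The hyperbolic tangent is familiar from Hilbert's projective metric; see Birkhoff (1957), and Cohen and Fausti (2023) for the corresponding bound on total variation. Lemma \ref{pair} is a pairwise form of that bound. It lets us trade the variation of $g$ against that of $r$.

\section{Application to three nonlinear models}

The Michaelis--Menten, Emax and exponential models have the regression functions
\[
\frac{\theta_1x}{\theta_2+x},\qquad \theta_0+\frac{\theta_1x}{\theta_2+x},\qquad \theta_0+\theta_1e^{-\theta_2x},\qquad x\in\mathcal X=[0,b].
\]
As in KD, $\Sigma=\mathrm{diag}(\sigma_\eta^2,\sigma_\varepsilon^2)$. We write $\varrho=\sigma_\varepsilon/\sigma_\eta>0$ and, without loss of generality, take $\sigma_\eta=1$. The criterion does not involve $\theta_0$, so $\pi$ is regarded as a prior on $(\theta_1,\theta_2)\in(0,\infty)^2$. It has compact support, except under condition (B) below. We measure its spread by
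\[
K(\pi)=\sup_{\theta,\theta'\in\operatorname{supp}\pi}\exp\Big(\Big|\log\frac{\theta_1}{\theta_1'}\Big|+\Big|\log\frac{\theta_2}{\theta_2'}\Big|\Big).
\]
Every prior on a rectangle $[l_1,h_1]\times[l_2,h_2]$ satisfies $K(\pi)\le h_1h_2/(l_1l_2)$.

Let $c_0=\theta_1^2\theta_2^2$ and $c=\varrho^2c_0$. For the two rational models put $z=\theta_2+x$ and
\begin{equation}\label{R}
R(x)=z^4\tau(x,\theta)=
\begin{cases}z^4+c&\text{(ML)},\\ (z^4+c_0)(z^4+c)/z^4&\text{(LS)},\end{cases}
\qquad q(x)=\E\,\frac{R'(x)}{R(x)} .
\end{equation}
The equations in Theorems 4.1 and 4.3 of KD then both read
\begin{equation}\label{root}
q(t)=\frac2t-\frac2{b-t},\qquad 0<t<b .
\end{equation}
Our main result is the following.

\begin{theorem}\label{ML}
For ML estimation, equation \eqref{root} has exactly one solution $t$. Suppose that one of the following conditions holds.
\begin{itemize}
\item[(A)] $K(\pi)\le3$.
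\item[(B)] The variables $\log\theta_1$ and $\log\theta_2$ are independent and have log-concave densities. The functions $\Lambda_i(\lambda)=\log\E\,\theta_i^\lambda$, $i=1,2$, are finite and satisfy $\Lambda_i''\le1/8$ on $\mathbb R$.
\end{itemize}
Then, for all $\varrho>0$ and $b>0$, the globally optimal design is unique. It has equal weights at $t,b$ in the Michaelis--Menten model and at $0,t,b$ in the Emax model.
\end{theorem}

\begin{remark}\label{rem}
Condition (B) holds for independent log-normal priors with $\Var(\log\theta_i)\le1/8$. It also holds for independent uniform or log-uniform priors on intervals with $h_i/l_i\le3.4$. Indeed, $\Lambda_i''$ is then the variance of an exponential density truncated to an interval of length $L=\log(h_i/l_i)$. This variance has the form $\frac14L^2(y^{-2}-\sinh^{-2}y)$, which is at most $L^2/12<1/8$.

Up to an additive constant, the ML criterion depends on $\theta_1$ and $\varrho$ only through $\varrho\theta_1$. Theorem \ref{ML} therefore covers a prior on $\varrho$ as well, with $\varrho\theta_1$ in place of $\theta_1$.
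\end{remark}

The next result shows that the constant in (A) cannot be increased.

\begin{theorem}\label{sharp}
Consider ML estimation. Let $\Theta=[l_1,h_1]\times[l_2,h_2]$ and $K=h_1h_2/(l_1l_2)$, and let $\pi$ have mass $1/2$ at each of $(l_1,l_2)$ and $(h_1,h_2)$. Suppose that $K>3$ in the Emax model, or that $K>(11+4\sqrt6)/5\approx4.16$ in the Michaelis--Menten model. Then there are $\varrho$ and $b$ for which no saturated design is globally optimal.

Consequently, the best saturated Emax design is globally optimal for all priors on $\Theta$ and all $\varrho,b>0$ if and only if $K\le3$.
\end{theorem}

We turn to least squares estimation.

\begin{theorem}\label{LS}
Consider LS estimation, with arbitrary $\varrho>0$ and $b>0$.
\begin{itemize}
\item[(a)] If $K(\pi)\le5/3$, then \eqref{root} has exactly one solution $t$. The design with equal weights at $t,b$ is the unique globally optimal design for the Michaelis--Menten model.
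\item[(b)] For every prior, a best saturated Emax design has equal weights at points $0\le x_0<x_1<x_2=b$ which satisfy
\begin{equation}\label{kkt}
q(x_1)=\frac2{x_1-x_0}-\frac2{b-x_1},\qquad q(x_0)\ge-\frac2{x_1-x_0}-\frac2{b-x_0},
\end{equation}
with equality in the second relation if $x_0>0$. If $K(\pi)\le1.02$, these conditions have exactly one solution, and it gives the unique globally optimal design.
\end{itemize}
\end{theorem}

Theorem 4.3 of KD states that $x_0=0$ in part (b). This is not always so, as Section 5 shows.

In the exponential model the admissible spread of the prior cannot be chosen uniformly.

\begin{theorem}\label{exp}
Consider the exponential model.
\begin{itemize}
\item[(a)] For either estimation method and every prior, the criterion of an equally weighted design on $x_0<x_1<x_2$ is strictly concave in $(x_0,x_1,x_2)$. In particular, the best saturated design is unique.
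\item[(b)] Fix the estimation method, $\varrho$ and $b$. Every $\theta^*$ has a neighbourhood such that, for all priors supported in it, the best saturated design is the unique globally optimal design.
\item[(c)] Let $\pi$ have mass $1/2$ at each of two points with different values of $\theta_2$. Then there are $\varrho$ and $b$ for which no saturated design is globally optimal for ML estimation.
\end{itemize}
\end{theorem}

For a given model and method, let $K^*$ be the supremum of all $K\ge1$ with the following property: a saturated design is globally optimal whenever $K(\pi)\le K$, whatever $\varrho$ and $b$ are.

\begin{corollary}\label{cor}
The constants $K^*$ satisfy the following relations.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Model & ML estimation & LS estimation\\ \hline
Michaelis--Menten & $3\le K^*<4.16$ & $5/3\le K^*<4.16$\\
Emax & $K^*=3$ & $1.02\le K^*\le3$\\
Exponential & $K^*=1$ & $K^*=1$\\ \hline
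\end{tabular}
\end{center}
\end{corollary}

The three exact values missing from the table remain open. The bound $1.02$ comes from crude estimates and mainly shows that $K^*>1$.

\section{Data example}

Section 5 of KD discusses an enzyme kinetics experiment described by the Michaelis--Menten model, with $b=80$ and estimates $(\theta_1,\theta_2)=(16,3.5)$. Allowing each parameter to deviate by $50\%$ gives the rectangle $[8,24]\times[1.75,5.25]$. Both ratios equal $3$, so the continuous uniform prior on this rectangle satisfies (B) by Remark \ref{rem}. For ML estimation the two-point design from \eqref{root} is therefore globally optimal at every error level.

The discrete grids that KD use on this rectangle have $K(\pi)=9$ and are not covered by our conditions. For deviations of $25\%$ we have $K(\pi)\le25/9<3$, and Theorem \ref{ML} applies to every prior, including discrete and dependent ones. For deviations of $12.5\%$ we have $K(\pi)\le81/49<5/3$, and Theorem \ref{LS}(a) gives the same conclusion for LS estimation.

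Finally, consider LS estimation in the Emax model with $b=80$, $\varrho=1$ and the one-point prior at $(16,3.5)$. Then
\[
q(x)=\frac4z\cdot\frac{z^4-3136}{z^4+3136},\qquad z=3.5+x .
\]
Suppose that $x_0=0$. Since $q<0$ on $[0,3.9]$, the first relation in \eqref{kkt} forces $x_1>3.9$. The second then requires $q(0)>-2/3.9-2/80>-0.54$, whereas $q(0)<-1.03$. Thus the best saturated design, which is globally optimal by Theorem \ref{LS}(b), takes no observations at $x=0$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{suff}}

Let $\widetilde M(\xi)=\int ff^T\tau^{-1}d\xi$. For ML estimation $M=\widetilde M$. For LS estimation,
\[
\begin{pmatrix}\widetilde M&D_0\\ D_0&D_1\end{pmatrix}
=\int\frac1{\sigma_0\sigma_1}\binom{f}{\sigma_1f}\binom{f}{\sigma_1f}^{T}d\xi
\]
is nonnegative definite, and hence so is the Schur complement $\widetilde M-M$. In both cases $\det M(\xi)\le\det\widetilde M(\xi)$, with equality at $\xi^*$ by \eqref{det}. Applying $\log y\le y-1$ to the eigenvalues of $\widetilde M(\xi^*)^{-1}\widetilde M(\xi)$ gives
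\[
\Phi(\xi)-\Phi(\xi^*)\le\E\operatorname{tr}\{\widetilde M(\xi^*)^{-1}\widetilde M(\xi)\}-(p+1)=(p+1)\int(d-1)\,d\xi\le0 .
\]
If $d<1$ outside the support of $\xi^*$, every optimal design is concentrated on that support. It then equals $\xi^*$ by \eqref{det}. \qed

\subsection*{Proof of Lemma \ref{pair}}

We may assume that $\int r\,dP=1$ and that $T=\int(r-1)_+dP=\int(1-r)_+dP$ is positive. Write $l=r(\theta)$ and $h=r(\theta')$. Then
\[
\int g\,dP-\int g\,dP'=\frac1T\iint_{l<1<h}(1-l)(h-1)\{g(\theta)-g(\theta')\}\,dP(\theta)\,dP(\theta').
\]
Now $(1-l)(h-1)\le(\sqrt h-\sqrt l)^2=(h-l)\tanh\{\frac14\log(h/l)\}$. The absolute value of the difference is therefore at most
\[
\frac1T\iint_{l<1<h}\{(h-1)+(1-l)\}\,dP\,dP=P(r<1)+P(r>1)\le1 .
\]
This proves the lemma. \qed

\subsection*{Preliminaries for Section 4}

A best saturated design exists by compactness. For an equally weighted saturated design, \eqref{det} and Cramer's rule give
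\begin{equation}\label{grad}
d(x_i)=1,\qquad d'(x_i)=\partial\Phi/\partial x_i .
\end{equation}

In the Emax model the components of $z^2f$ form a basis of the polynomials in $x$ of degree at most two. Hence
\begin{align}
\Phi&=\text{const}+2\sum_{i<j}\log(x_j-x_i)-\sum_i\E\log R(x_i),\label{Phi}\\
d(x)&=\E\sum_iL_i(x)^2R(x_i)/R(x),\label{dpoly}
\end{align}
where $L_0,L_1,L_2$ are the Lagrange polynomials of $x_0<x_1<x_2$. In the Michaelis--Menten model the components of $z^2f$ span $x$ and $x^2$. The same formulas then hold with $x_0=0$ fixed and the term $i=0$ omitted from \eqref{dpoly}. In particular, $d(0)=0$ in that model.

For both methods $q(x)<4/x$. Thus $\partial\Phi/\partial x_2>0$, and a best saturated design has $x_2=b$. The remaining first-order conditions are \eqref{root} in the Michaelis--Menten model and \eqref{kkt} in the Emax model. For ML estimation $q>0$, so $x_0=0$ in the Emax model.

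We write $u=(u_1,u_2)=(\log\theta_1,\log\theta_2)$ and $\partial_i=\partial/\partial u_i$. In these coordinates, $\log K(\pi)$ is the $\ell^1$-diameter of the support and of its convex hull. We also use
\[
\mu(x)=\frac{xR'(x)}{R(x)},\qquad \zeta=\frac xz,\qquad A=\frac{z^4}{z^4+c},\qquad A_0=\frac{z^4}{z^4+c_0}.
\]
Then $\mu=4\zeta A$ for ML estimation and $\mu=4\zeta(A_0+A-1)$ for LS estimation. Moreover,
\begin{equation}\label{dA}
\partial_2\zeta=-\zeta(1-\zeta),\qquad \partial_1A=-2A(1-A),\qquad \partial_2A=(2-4\zeta)A(1-A),
\end{equation}
and the same formulas hold for $A_0$.

\subsection*{Proof of Theorem \ref{ML}}

Equation \eqref{root} can be written as
\begin{equation}\label{root2}
\E\mu(t)+\frac{2t}{b-t}=2 .
\end{equation}
The left side increases strictly from $0$ to $\infty$, so there is exactly one solution. By \eqref{dpoly}, the function $d$ of the Michaelis--Menten model is at most that of the Emax model. By Theorem \ref{suff} it suffices to prove that $d<1$ on $(0,b)\setminus\{t\}$ in the Emax model. Under (B) all positive and negative moments are finite, which justifies the differentiations below.

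\medskip\noindent\emph{Step 1: reduction to a comparison of two means.}
The polynomial $N=R-\sum_iL_i^2R(x_i)$ has degree at most four and vanishes at $0,t,b$. Put
\[
s_0=\frac{tb}{t+b},\quad s_1=\frac{tb}{2b-t},\quad
\alpha=(\theta_2+b)^3(\theta_2+s_1)+c,\quad \beta=\theta_2^3(\theta_2+2s_0)+c .
\]
From $N'(x_i)=R'(x_i)-2L_i'(x_i)R(x_i)$ we get
\[
N'(0)=2\Big(\frac1t+\frac1b\Big)\beta,\qquad N'(b)=-2\Big(\frac1b+\frac1{b-t}\Big)\alpha .
\]
These two values determine the remaining linear factor of $N$. Hence
\begin{equation}\label{fact}
1-d(x)=x(b-x)(x-t)\Big\{k_1x\,\E\frac{\alpha}{R(x)}-k_0(b-x)\,\E\frac{\beta}{R(x)}\Big\},
\end{equation}
where $k_0,k_1>0$ depend only on $t$ and $b$. By \eqref{grad} we have $d'(t)=0$, so the expression in braces vanishes at $t$. It is therefore enough to show that
\[
\Psi(x)=\log\frac x{b-x}+\log\E\frac\alpha{R(x)}-\log\E\frac\beta{R(x)}
\]
is strictly increasing.

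Fix $x\in(0,b)$. For a positive function $F$ of $\theta$, let $\E_F$ denote expectation under the probability measure proportional to $F\,d\pi/R(x)$. Then
\[
x\Psi'(x)=\frac b{b-x}-\E_\alpha\mu(x)+\E_\beta\mu(x).
\]
Since $b/(b-x)>1$, it remains to prove that
\begin{equation}\label{goal}
|\E_\alpha\mu(x)-\E_\beta\mu(x)|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: proof of \eqref{goal} under (A).}
Let
\[
U=\log\frac\beta\alpha,\qquad V=\log\frac{4-\mu(x)}{\mu(x)}=\log\frac{\theta_2+c/z^3}{x}.
\]
We claim that on the convex hull of the support, in the coordinates $u$,
\begin{equation}\label{four}
|\partial_iU|+|\partial_iV|\le4,\qquad i=1,2 .
\end{equation}
For $i=1$ this follows from $\partial_1U=2c/\beta-2c/\alpha\in[-2,2]$ and $\partial_1V\in[0,2]$. For $i=2$ we have
\begin{equation}\label{dV}
\partial_2V=1+\Big(1-\frac{3\theta_2}z\Big)\frac c{c+\theta_2z^3}\in[-1,2].
\end{equation}
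Put $y=\theta_2+2s_0$, so that $\beta=\theta_2^3y+c$ and $\partial_2\log\beta=2+\theta_2^3(y+\theta_2)/\beta$. The derivative $\partial_2\log\alpha$ is a weighted mean of $2$ and $3\theta_2/(\theta_2+b)+\theta_2/(\theta_2+s_1)$. Since $s_1\le2s_0$, it lies in $[\theta_2/y,4]$. Therefore
\begin{equation}\label{dU}
-2\le\partial_2U\le2+\frac{\theta_2(\theta_2^2y^2-c)}{y\beta}\le3-\frac c\beta .
\end{equation}
In particular, $|\partial_2U|\le3-c/\beta$.

Suppose first that $t\le13\theta_2$. Then $y\le27\theta_2$, because $s_0\le t$. If $z\le3\theta_2$, then \eqref{dV} gives $|\partial_2V|\le1$. If $z>3\theta_2$, then $\theta_2z^3\ge\theta_2^3y$, and \eqref{dV} gives $|\partial_2V|\le1+c/\beta$. In both cases \eqref{four} follows.

Suppose next that $t>13\theta_2$. By \eqref{root2}, some support point $\theta^*$ has $\mu(t)<2$. For the corresponding value $c^*$ of $c$ this means $c^*>(t+\theta_2^*)^3(t-\theta_2^*)$. Condition (A) gives $\theta_2^*\le3\theta_2<3t/13$ and $c\ge c^*/9$. Hence
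\[
c>\tfrac{10}{117}\,t^4>9\theta_2^2t^2\ge\theta_2^2y^2 .
\]
Now \eqref{dU} gives $|\partial_2U|\le2$. Together with \eqref{dV}, this completes the proof of \eqref{four}.

Let $\Delta U,\Delta V,\Delta\mu$ be the absolute differences of $U,V,\mu(x)$ between two support points. Integrating \eqref{four} along the segment joining them gives $\Delta U+\Delta V\le4\log3$. Since $\mu=2-2\tanh(V/2)$, we have $\Delta\mu\le4\tanh(\Delta V/4)$. The function $\log\tanh$ is concave, so
\[
\Delta\mu\,\tanh\frac{\Delta U}4\le4\tanh^2\frac{\Delta U+\Delta V}8\le4\tanh^2\frac{\log3}2=1 .
\]
Lemma \ref{pair}, with $r=\beta/\alpha$ and $g=\mu(x)$, yields \eqref{goal}.

\medskip\noindent\emph{Step 3: proof of \eqref{goal} under (B).}
For $\lambda\in\mathbb R^2$, let $P_\lambda$ be the probability measure proportional to $e^{\lambda^Tu}d\pi/R(x)$. Both $\alpha$ and $\beta$ are nonnegative combinations of the functions $e^{\lambda^Tu}$ with
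\[
\lambda\in\{(0,0),(0,1),(0,2),(0,3),(0,4),(2,2)\}.
\]
Thus the two measures in \eqref{goal} are mixtures of the corresponding $P_\lambda$. This set of exponents has $\ell^1$-diameter $4$, and the derivative of $\int\mu\,dP_\lambda$ with respect to $\lambda_i$ is $\Cov_\lambda(u_i,\mu)$. It therefore suffices to show that $|\Cov_\lambda(u_i,\mu)|\le1/4$ for all $\lambda$.

Let $g_i(u_i)$ be the conditional mean of $\mu$ given $u_i$ under $P_\lambda$. Then
\[
|\Cov_\lambda(u_i,\mu)|=|\Cov_\lambda(u_i,g_i(u_i))|\le\sup|g_i'|\cdot\Var_\lambda(u_i).
\]
We show that $\Var_\lambda(u_i)\le1/8$ and $|g_i'|\le2$.

The function $R(x)$ is a sum of exponentials of affine functions of $u$, so $1/R(x)$ is log-concave in $u$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence the density $p_1$ of $u_i$ under $P_\lambda$ is the prior density of $u_i$ times a log-concave function. Let $p_2$ be the exponential tilt of that prior density which has the same mean as $p_1$. It exists because $\Lambda_i'$ maps $\mathbb R$ onto the interior of the support.

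We now use the crossing argument of Karlin and Novikoff (1963). As $p_1/p_2$ is log-concave, $p_1-p_2$ is nonnegative on an interval and nonpositive outside it. It also integrates to zero against affine functions. So either $p_1=p_2$, or the interval has finite end points $a,a'$ and
\[
\int(s-a)(s-a')\{p_1(s)-p_2(s)\}\,ds\le0 .
\]
In both cases the variance of $p_1$ is at most that of $p_2$. The latter is a value of $\Lambda_i''$, so it is at most $1/8$.

For the bound on $g_i'$, let $\langle\cdot\rangle$ denote the conditional mean given $u_i$. By prior independence,
\[
g_i'=\langle\partial_i\mu\rangle-\langle\mu\,\partial_i\log R\rangle+\langle\mu\rangle\langle\partial_i\log R\rangle,
\]
where $\partial_1\log R=2(1-A)$ and $\partial_2\log R=2+(2-4\zeta)A$. Given $u_2$, the number $\zeta\in(0,1)$ is fixed, and \eqref{dA} gives
\[
g_2'=-4\zeta(1-\zeta)\langle A\rangle+4\zeta(2-4\zeta)\big\{\langle A(1-A)\rangle-(\langle A^2\rangle-\langle A\rangle^2)\big\}.
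\]
Both terms in braces lie in $[0,1/4]$. Hence $|g_2'|\le4\zeta(1-\zeta)+2\zeta|1-2\zeta|\le2$. Next,
\[
g_1'=-8\langle\zeta A(1-A)\rangle+8\{\langle\zeta A^2\rangle-\langle\zeta A\rangle\langle A\rangle\}
=-8\big\langle\zeta A(1+\langle A\rangle-2A)\big\rangle .
\]
The covariance of two $[0,1]$-valued variables is at most $1/4$, so $g_1'\le2$. For the lower bound, let $w$ be the conditional probability of the event $\{2A<1+\langle A\rangle\}$. We may assume that $w>0$. If $a$ is the mean of $A$ on this event, then $\langle A\rangle\le wa+1-w$. By Jensen's inequality,
\[
\big\langle\zeta A(1+\langle A\rangle-2A)\big\rangle\le wa(1+\langle A\rangle-2a)\le w(2-w)\,a(1-a)\le\tfrac14 .
\]
Thus $g_1'\ge-2$, and the proof is complete. \qed

\subsection*{Proof of Theorem \ref{sharp}}

Put $\gamma^4=\varrho^2l_1l_2h_1h_2$. Then $c=\gamma^4k$, where $k$ equals $K$ or $1/K$ with equal probability. Take $b=\gamma^2$ and let $\varrho\to\infty$. For fixed $y>0$ we have $R(\gamma y)/\gamma^4\to y^4+k$. At $t=\gamma y$, the left side of \eqref{root2} tends to $\E\{4y^4/(y^4+k)\}$. This limit is strictly increasing in $y$ and equals $2$ at $y=1$, so the solution of \eqref{root2} satisfies $t/\gamma\to1$. By \eqref{dpoly}, the best saturated Emax design has
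\[
d(\gamma y)\to\E\,\frac{k(1-y)^2+(1+k)y^2+y^2(y-1)^2}{y^4+k}.
\]
For the Michaelis--Menten model the first term of the numerator is absent.

Put $y=e^v$ and $s=(K-1)/(K+1)$. The first and third terms each contribute $v^2/2+O(v^3)$. The second contributes the mean of $(\cosh2v\pm s\sinh2v)^{-1}$ over the two signs, which is $1+(4s^2-2)v^2+O(v^3)$. The limits for the Emax and Michaelis--Menten models are therefore
\[
1+(4s^2-1)v^2+O(v^3)\qquad\text{and}\qquad1+(4s^2-\tfrac32)v^2+O(v^3).
\]
The coefficients of $v^2$ are positive exactly when $K>3$ and $K>(11+4\sqrt6)/5$, respectively. In that case $d(\gamma y)>1$ for a fixed $y$ near $1$ and all large $\varrho$. Since $d\le1$ is necessary for ML estimation, the best saturated design is not globally optimal. The last assertion now follows from Theorem \ref{ML}. \qed

\subsection*{Proof of Theorem \ref{LS}}

\noindent\emph{Part (a).}
Equation \eqref{root} has a solution because a best saturated design exists. Let $t$ be any solution. We show that $d<1$ on $(0,b)\setminus\{t\}$. By Theorem \ref{suff} this proves both optimality and uniqueness.

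Put $v=1/x$, $v_t=1/t$, $v_b=1/b$, $\varphi(s)=s^8/(1+s)^4$ and
\[
G(v)=v^4R(1/v)=(1+\theta_2v)^4+(c_0+c)v^4+\varrho^2\theta_1^4\theta_2^{-4}\varphi(\theta_2v).
\]
Formula \eqref{dpoly} becomes
\[
d=\E\,\frac{(v-v_b)^2G(v_t)+(v-v_t)^2G(v_b)}{(v_t-v_b)^2\,G(v)} .
\]
Newton's interpolation formula at the nodes $v_b,v_t,v_b$ gives
\begin{equation}\label{factLS}
1-d=(v-v_b)(v-v_t)\Big\{(v-v_b)\,\E\frac{\beta(v)}{G(v)}-\E\frac{\alpha}{G(v)}\Big\}.
\end{equation}
Here, with square brackets denoting divided differences, we have redefined
\[
\alpha=\frac{G'(v_b)}{v_t-v_b}+\frac{2G(v_b)}{(v_t-v_b)^2},\qquad \beta(v)=G[v_b,v_b,v_t,v].
\]

Let $\mathcal C$ be the class of positive functions $F$ of $\theta$ with $0\le\partial_iF\le4F$ for $i=1,2$. It is closed under positive combinations and averages. We have $\varphi^{(5)}(s)=6720s^3/(1+s)^9$ and $\varphi^{(4)}(0)=0$. So $\varphi^{(4)}$ is increasing, while
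\[
s^{-4}\varphi^{(4)}(s)=6720\int_0^1r^3(1+rs)^{-9}dr
\]
is decreasing. It follows that
\[
G^{(4)}(v)=24(\theta_2^4+c_0+c)+\varrho^2\theta_1^4\varphi^{(4)}(\theta_2v)\in\mathcal C .
\]
For $k\le3$, the value $G^{(k)}(0)$ is a positive multiple of $\theta_2^k$. Repeated integration shows that $G^{(k)}(v)\in\mathcal C$ for all $k\le4$ and $v\ge0$. Hence $\alpha\in\mathcal C$. As $\beta(v)$ is an average of values of $G'''/6$ with weights free of $\theta$, it also belongs to $\mathcal C$. It increases in $v$ because $G^{(4)}>0$.

By \eqref{grad}, the braces in \eqref{factLS} vanish at $v_t$. It suffices to show that
\[
\Psi(v)=\log(v-v_b)+\log\E\frac{\beta(v)}{G(v)}-\log\E\frac\alpha{G(v)}
\]
is strictly increasing for $v>v_b$. Since $vG'/G=4-\mu(x)$, we have
\[
v\Psi'(v)>1-\E_\alpha\mu(x)+\E_{\beta(v)}\mu(x),
\]
with $\E_F$ defined as in the proof of Theorem \ref{ML}. Membership of $\mathcal C$ gives $|\partial_i\log(\beta/\alpha)|\le4$. From \eqref{dA},
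\[
|\partial_1\mu|\le4,\qquad|\partial_2\mu|\le4\zeta(1-\zeta)+4\zeta|1-2\zeta|\le4 .
\]
With $r=\beta/\alpha$ and $g=\mu(x)$, the product in Lemma \ref{pair} is thus at most
\[
4\log\tfrac53\cdot\tanh\big(\log\tfrac53\big)=\tfrac{32}{17}\log\tfrac53<1 .
\]
Hence $\Psi'>0$.

\medskip\noindent\emph{Part (b).}
The necessity of the stated conditions was shown in the preliminaries. Let $K(\pi)\le1.02$, and let $x_0,x_1$ be any solution. We show that $d<1$ outside $\{x_0,x_1,b\}$. Put
\[
\omega(x)=\prod_{i=0}^2(x-x_i),\quad z_i=\theta_2+x_i,\quad S=z_0+z_1+z_2,\quad e_i=\frac{S-2z_i}{\omega'(x_i)^2}.
\]
Recall that $R=z^4+c_0+c+c_0cz^{-4}$. The third divided differences of $z^4$, $L_i^2$ and $z^{-4}$ at $x_0,x_1,x_2,x$ are
\[
z+S,\qquad \frac z{\omega'(x_i)^2}-e_i,\qquad -\frac{h_3(z_0^{-1},z_1^{-1},z_2^{-1},z^{-1})}{z_0z_1z_2z},
\]
where $h_3$ is the sum of all monomials of degree three. Therefore
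\begin{equation}\label{factE}
R-\sum_iL_i^2R(x_i)=-\omega\Big(\sum_{j\in J}a_jz^j-\beta\Big),\qquad J=\{1,-1,-2,-3,-4\}.
\end{equation}
The coefficients do not depend on $x$. We have $a_j>0$ for $j<0$, and
\[
a_1=\sum_i\frac{R(x_i)}{\omega'(x_i)^2}-1,\qquad\beta=S+\sum_ie_iR(x_i).
\]
Since $R(b)>b^4\ge\omega'(b)^2$, also $a_1>0$.

We next show that $\beta>0$. Carry out the same computation with $z^4$ and with $1$ in place of $R$, and evaluate the resulting polynomial identities at $z=0$. At that point $\omega<0$ and $L_0>1$, so both left sides are negative. This gives $S+\sum_ie_iz_i^4>0$ and $\sum_ie_i>0$. As $e_0,e_1>0$, we also have $\sum_ie_iz_i^{-4}\ge z_2^{-4}\sum_ie_i>0$. Hence $\beta>0$.

Let $W(x)=\E\{\beta/R(x)\}$ and $Z=-\log R-\log W$. By \eqref{factE},
\[
1-d=(x-x_0)(x-x_1)(b-x)\,W\,(F-1),\qquad F=\E\sum_{j\in J}a_jz^je^Z .
\]
By \eqref{grad}, the conditions on $x_0,x_1$ say that $F(x_1)=1$ and $F(x_0)\le1$, with equality if $x_0>0$. Suppose that $F$ is strictly convex in some increasing transform of $x$. Then $F<1$ on $(x_0,x_1)$ and $F>1$ on $[0,b]\setminus[x_0,x_1]$, which is what we need.

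We use the transform $s=\log(x+\bar\theta_2)$, where $\bar\theta_2$ is the largest value of $\theta_2$ in the support. Dots denote derivatives in $s$. The derivative of $\log z$ is $\chi=(x+\bar\theta_2)/z\in[1,1.02]$, and $\dot\chi=\chi(1-\chi)$. For $Q=\log R$ we get
\[
\dot Q=\chi B,\qquad\ddot Q=\chi(1-\chi)B+\chi^2T,
\]
where $B=4(A_0+A-1)\in[-4,4]$ and $T=16\{A_0(1-A_0)+A(1-A)\}\in[0,8]$.

Fix $x$, and write $\operatorname{osc}$ for maximum minus minimum over the support. By \eqref{dA}, the logits of $A_0$ and $A$ have oscillation at most $2\log1.02<0.04$. As functions of the logit, $A$ and $A(1-A)$ have Lipschitz constants at most $1/4$ and $1/10$. Thus $\operatorname{osc}B\le0.08$ and $\operatorname{osc}T\le0.128$. Consequently
\begin{align*}
\operatorname{osc}\dot Q&\le4(0.02)+1.02(0.08)<0.17,\\
\operatorname{osc}\ddot Q&\le0.0204(4+0.08)+8(0.0404)+1.0404(0.128)<0.55 .
\end{align*}
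Take means and variances under the measure proportional to $\beta\,d\pi/R(x)$. Then
\[
\dot Z=\E_\beta\dot Q-\dot Q,\qquad\ddot Z=\E_\beta\ddot Q-\ddot Q-\Var_\beta(\dot Q),
\]
so $|\dot Z|\le0.17$ and $\ddot Z\ge-0.56$. The second derivative of $z^je^Z$, divided by $z^je^Z$, equals
\[
(j\chi+\dot Z)^2+j\chi(1-\chi)+\ddot Z .
\]
For $j=1$ the first two terms sum to $\chi(1+2\dot Z)+\dot Z^2\ge0.66$. For $j<0$ their sum is at least $(1-0.17)^2>0.66$. Every $z^je^Z$ is therefore strictly convex in $s$, and so is $F$. \qed

\subsection*{Proof of Theorem \ref{exp}}

The components of $e^{\theta_2x}f$ span $1,x,e^{\theta_2x}$. Thus \eqref{dpoly} holds with $L_i$ the Lagrange functions of this space and
\[
R(x)=e^{2\theta_2x}\tau(x,\theta)=
\begin{cases}e^{2\theta_2x}+c&\text{(ML)},\\ e^{2\theta_2x}+c_0+c+c_0ce^{-2\theta_2x}&\text{(LS)}.\end{cases}
\]

\noindent\emph{Part (a).}
Up to a constant, $\Phi=\E\{2\log\Delta-\sum_i\log R(x_i)\}$, where
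\[
\Delta=\det\big(1,x_i,e^{\theta_2x_i}\big)_{i=0}^2=\theta_2^2\int_{x_0}^{x_1}\!\int_{x_1}^{x_2}\!\int_v^we^{\theta_2s}\,ds\,dw\,dv .
\]
The set $\{x_0\le v\le x_1\le w\le x_2,\ v\le s\le w\}$ is convex in all six variables. By Pr\'ekopa's theorem, $\Delta$ is log-concave in $(x_0,x_1,x_2)$. Since $\log R$ is strictly convex in $x$, the assertion follows.

\medskip\noindent\emph{Part (b).}
Let $a=\theta_2^*$, and let $R^*$ be $R$ evaluated at $\theta^*$. Let $\kappa\ge0$ be the coefficient of $e^{-2ax}$ in $R^*$, and put
\[
\mathcal V=\operatorname{span}\{1,x,x^2,e^{ax},xe^{ax},e^{2ax}\}.
\]
Counting multiplicities, a nonzero element of $\mathcal V$ has at most five real zeros, and an element of $e^{-2ax}+\mathcal V$ has at most six. This is the standard consequence of Rolle's theorem; see Karlin and Studden (1966) for its use in design problems.

For distinct nodes $x_0,x_1,x_2$, let $\omega=\prod_i(x-x_i)$. Define $H_i\in\mathcal V$ by $H_i(x_j)=0$ and $H_i'(x_j)=\delta_{ij}$. Let $H\in e^{-2ax}+\mathcal V$ have a double zero at each node. These functions have no further zeros, and $H>0$ near $-\infty$. Hence $(x-x_i)H_i/\omega^2$ and $H/\omega^2$ extend to positive functions, jointly continuous in $x$ and the nodes.

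Take the nodes of the best saturated design for the one-point prior at $\theta^*$. Then
\[
N=R^*(1-d)=R^*-\sum_iL_i^2R^*(x_i)=\sum_iN'(x_i)H_i+\kappa H .
\]
At least one $L_i$ has a nonzero coefficient of $x$, so the coefficient of $x^2$ in $N$ is negative. Therefore $\kappa+\sum_i|N'(x_i)|>0$.

Now let $\pi_n$ be any sequence of priors whose supports shrink to $\theta^*$. Use the index $n$ for objects belonging to their best saturated designs. The criteria converge locally uniformly in the nodes, and tend to $-\infty$ uniformly in $n$ when two nodes merge. By the uniqueness in (a), $x_{i,n}\to x_i$. Hence $N_n=R^*(1-d_n)$ and each of its derivatives converge uniformly on $[0,b]$ to $N$ and its derivatives.

The function $N_n-\sum_iN_n'(x_{i,n})H_{i,n}$ has double zeros at the nodes. Its quotient by $\omega_n^2$ is a sixth divided difference, and so converges uniformly to $\kappa H/\omega^2$. By \eqref{grad} and the first-order conditions, $(x-x_{i,n})N_n'(x_{i,n})\ge0$ for all $x\in[0,b]$. Thus there is $C>0$ such that, uniformly on $[0,b]$ without the nodes,
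\[
\frac{N_n}{\omega_n^2}\ge C\Big(\kappa+\sum_i|N_n'(x_{i,n})|\Big)-o(1).
\]
The right side is positive for large $n$, and then Theorem \ref{suff} applies. Since the sequence was arbitrary, (b) follows.

\medskip\noindent\emph{Part (c).}
Let $a<a'$ be the two values of $\theta_2$. Put $x=y\log\varrho$ with $0\le y\le2/a$, which defines $b$, and let $\varrho\to\infty$. Up to a nonsingular linear map not depending on $x$, the vector $f/\sqrt{\sigma_1}$ equals
\[
g(y)=\frac{(1,y,h)^T}{\sqrt{1+h^2}},\qquad h=\frac{\varrho^{\theta_2y-1}}{\theta_1\theta_2}.
\]
We may therefore use the criterion $\E\log\det\int gg^Td\xi$. The vectors $g(y)$ are uniformly bounded. They converge locally uniformly to $(1,y,0)^T$ for $y<1/\theta_2$, and to $(0,0,1)^T$ for $y>1/\theta_2$.

Consider a sequence of saturated designs whose criterion stays bounded below. Pass to a subsequence on which the nodes converge to $y_0\le y_1\le y_2$. For both parameter values, the determinant of the three vectors $g$ stays away from zero. This forces $y_1\le1/a'$, since otherwise two vectors have the same limit for $\theta_2=a'$. It also forces $y_2\ge1/a$, since otherwise all third coordinates tend to zero for $\theta_2=a$.

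For $\theta_2=a$ the first two vectors then tend to $(1,y_0,0)^T$ and $(1,y_1,0)^T$. For $\theta_2=a'$ the last vector tends to $(0,0,1)^T$. In both cases the absolute determinant is at most $y_1-y_0+o(1)\le1/a'+o(1)$. So the upper limit of the criterion over saturated designs is at most $-\log(27a'^2)$.

Now fix $y^*\in(1/a',1/a)$. Give weight $w$ to $y^*$, and weight $(1-w)/3$ to each of $0$, $\bar y$ and $2/a$, where $0<\bar y<1/a'$. Let $\varrho\to\infty$ and then $\bar y\uparrow1/a'$. The criterion converges to a smooth function of $w$. At $w=0$ this function has the value $-\log(27a'^2)$ and the derivative
\[
\tfrac32\{(1-a'y^*)^2+(a'y^*)^2-1\}=3a'y^*(a'y^*-1)>0 .
\]
For suitable $w$ and $\bar y$ and all large $\varrho$, this four-point design is therefore better than every saturated design. \qed

\subsection*{Proof of Corollary \ref{cor}}

The lower bounds follow from Theorems \ref{ML}, \ref{LS} and \ref{exp}(b). The upper bounds for ML estimation follow from Theorems \ref{sharp} and \ref{exp}(c). It remains to transfer these upper bounds to LS estimation.

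Suppose that for $(\pi,\varrho,b)$ some design is strictly better for ML estimation than the best saturated design. Replace $\theta_1$ by $\varrho\theta_1$ in the prior, which leaves $K(\pi)$ unchanged. The new $\sigma_0$ equals the old $\sigma_1$. Hence the new $\log\det D_0$ differs from the old $\log\det M_{ML}$ by a constant. Let the error ratio in the new problem tend to zero. Then $\sigma_1\to1$ uniformly in $x$ and $\theta$, so $\log\det M_{LS}-\log\det D_0\to0$ uniformly over nonsingular designs and over the support of the prior. The strict inequality therefore persists for LS estimation when the error ratio is small and positive. \qed

\end{document}
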